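# Regularised Inversion of Neural Operator Surrogates from Held-Out Errors Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator is validated on random test inputs, whereas regularisation theory for learned forward maps assumes uniform error bounds, often for the derivative as well. We show that the forward test error is enough if the inversion stays on the training distribution. Surrogate Landweber iteration does not: its error can decay only logarithmically in the derivative-informed population risk, whatever the preconditioner and stopping rule. We therefore construct a randomised Kalman iteration that uses only values of the surrogate. Let the truth be drawn from a training measure with a density with respect to a Gaussian, and let the forward map satisfy a Hölder cone condition and a decay condition. If an arbitrary surrogate is accurate to $\varepsilon$ on most inputs and the noise level is $\delta$, the reconstruction error is bounded with high probability, up to constants, by the modulus of continuity of the exact inverse problem at $\delta+\varepsilon$. The method takes $O(\log\log(1/(\delta+\varepsilon)))$ rounds, and a held-out sample of fixed size determines when to stop. Both the rate and the number of surrogate evaluations are of optimal order. We verify the assumptions for the identification of a reaction coefficient in an elliptic equation.

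## 1 Introduction

Learned forward maps reduce the cost of inverse problems that must be solved repeatedly. A network is trained on parameters drawn from a measure $\mu$, tested on further draws, and then handed to an iterative solver. The solver chooses its own inputs, and the test gives no information about the network at those inputs.

Existing theory avoids this difficulty by assuming uniform accuracy. Burman et al. (2026) do so for residual minimisation over a latent family, and Seizilles and Siebel (2026) for the contraction of surrogate posteriors. Accuracy away from the training distribution can be proved when the target and the estimator are polynomials (Kalavasis et al., 2024), or for holomorphic targets and specially constructed estimators (Adcock et al., 2026). These results do not cover an arbitrary trained network. Prior-averaged errors do control surrogate posteriors (Marzouk and Xiu, 2009; Stuart and Teckentrup, 2018), but such bounds do not provide an efficient way to compute them as the noise vanishes.

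Let $\mathcal M$ and $\mathcal Y$ be separable real Hilbert spaces. We wish to recover $m^\dagger\in\mathcal M$ from data with $\|y^\delta-F(m^\dagger)\|\le\delta$, using a surrogate $G$ in place of the forward map $F$. Gai, Iglesias, Lu and Werner (2026) analyse the preconditioned Landweber iteration
$$
m_{k+1}=m_k-\lambda_k\,C\,DG(m_k)^*\bigl(G(m_k)-y^\delta\bigr). \tag{1}
$$
Under a tangential cone condition on $F$, they prove that (1) is a regularisation method. Their stopping level contains the suprema of $\|G-F\|$ and $\|(DG-DF)C^{1/2}\|$ over a ball. They note that training does not control these suprema. They also report that thresholds formed from held-out errors fail, and that smaller derivative test errors hardly improve the reconstructions. Whether held-out errors can support a stopping rule is left open.

We answer this question negatively for (1) and positively for a different iteration. Accuracy on an admissible set $\mathcal K$ is measured against the usual benchmark of regularisation theory (Engl et al., 1996), the modulus
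$$
\omega(t)=\sup\{\|m-m'\|:\ m,m'\in\mathcal K,\ \|F(m)-F(m')\|\le t\}. \tag{2}
$$

The iteration maintains a Gaussian, fits an affine map to $G$ on samples from it, and makes a Kalman update with deliberately perturbed data. The perturbation hides the linearisation error. The run is then statistically close to a linear experiment, in which each Gaussian is an exact posterior. Posteriors average to the prior, so the surrogate is evaluated where it was tested, even as the Gaussians contract to the truth.

Several ingredients are known. The averaging property underlies stochastic localisation (Eldan, 2013; El Alaoui and Montanari, 2022) and the analysis of Thompson sampling (Russo and Van Roy, 2014). Regression followed by a Kalman update appears in posterior linearisation (García-Fernández et al., 2015) and Kalman inversion (Iglesias et al., 2013; Huang et al., 2022). Calling an unreliable program only at random inputs is the principle of self-correction (Blum et al., 1993). To our knowledge, the resulting guarantee for nonlinear ill-posed problems is new.

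The paper establishes the following.

- The error of (1) can remain of order $(\log(1/\varepsilon))^{-s}$ when the derivative-informed risk is $\varepsilon^2$, even for a linear, mildly ill-posed problem (Section 2).
- The randomised iteration attains the error $O(\omega(O(\delta+\varepsilon)))$, where $\varepsilon$ is a quantile of the forward test error (Theorem 3.10). The surrogate need not be continuous, and it may be arbitrarily wrong on the remaining inputs.
- A held-out sample whose size depends only on the confidence level yields a rigorous stopping rule. Neither the rate nor the order of the number of evaluations can be improved in general (Section 4).
- The assumptions hold for the reaction equation of Gai et al. with Matérn fields of smoothness $\nu\ge3/2$ (Section 5).

Section 6 discusses limitations, and the appendices contain two deferred proofs. The letter $c$ denotes positive constants that may change between occurrences.

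## 2 Landweber iteration with a surrogate that is accurate on average

We first show that no stopping rule can make (1) reliable on the basis of test errors.

**Definition 2.1 (Diagonal model problem).** Let $\mathcal M=\mathcal Y=\ell^2$, with unit vectors $\psi_j$, and let $0<s<b$. For $d=1,2,4,\dots$, the indices $d\le j<2d$ form the *block of size $d$*. For these indices set
$$
h_j=d^{-s-1/2}\psi_j,\qquad Th_j=d^{-b-1/2}\psi_j .
$$
Let $\mu$ be the law of $\sum_jg_jh_j$ with independent standard normal $g_j$. We write $u_{[d]}(m)\in\mathbb R^d$ for the coefficients of $m$ along the $h_j$ in the block of size $d$.

The derivative-informed population risk is
$$
\mathscr R(G)=\int\Bigl(\|G-F\|^2+\sum_j\|(DG-DF)h_j\|^2\Bigr)\,d\mu .
$$

**Proposition 2.2 (Logarithmic accuracy of surrogate Landweber iteration).** *Let $F=T$, let $C$ be any bounded operator, and let $W\subset\mathcal M$ be a finite-dimensional subspace. For every sufficiently small $\varepsilon>0$ there is a smooth $G$ with $\mathscr R(G)\le\varepsilon^2$ and $\mu(G\ne F)\le\varepsilon$ such that*
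$$
\inf_k\|m_k-m^\dagger\|\ge c\,(\log(1/\varepsilon))^{-s}
$$
*for all $m^\dagger$ outside a set of measure at most $\varepsilon$. This holds for all data, all step sizes and all $m_0\in W$.*

*Proof.* Take a block size $d\ge4\max\{1,\dim W\}$, and let $P$ project onto $\psi_1,\dots,\psi_{d/4}$. The space $Z=W+C\operatorname{ran}P$ has dimension at most $d/2$. Let $Q(m)$ be the squared Euclidean distance from $u_{[d]}(m)$ to $u_{[d]}(Z)$. Under $\mu$ it is chi-squared with at least $d/2$ degrees of freedom, so $\mu(Q\le d/4)\le e^{-d/32}$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/8$ and equals one above $1/4$. Set
$$
G(m)=TPm+\chi(Q(m)/d)\,T(I-P)m .
$$
Then $G=F$ on the open set $\{Q>d/4\}$. The gradient of $\chi(Q/d)$ with respect to $u_{[d]}$ is bounded independently of $d$. Hence the integrand of $\mathscr R(G)$ is at most $c(1+\|Tm\|^2)$, and the Cauchy–Schwarz inequality gives $\mathscr R(G)\le ce^{-d/64}$. The error requirements are thus met with $d\asymp\log(1/\varepsilon)$.

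Near $Z$ we have $G=TP$. A step from a point of $Z$ therefore has its increment in $C\operatorname{ran}P$, and all iterates stay in $Z$. If $Q(m^\dagger)>d/4$, then
$$
\operatorname{dist}(m^\dagger,Z)\ge d^{-s-1/2}Q(m^\dagger)^{1/2}\ge d^{-s}/2.\qquad\square
$$

The argument also applies to Levenberg–Marquardt and momentum methods in the geometry of $C$, since their iterates remain in $Z$ as well. For the same problem and surrogates, the next section gives an error of order $(\delta+\varepsilon)^{s/b}$.

## 3 Randomised Kalman regularisation

### 3.1 Standing assumptions

The surrogate is any Borel map $G:\mathcal M\to\mathcal Y$. The remaining hypotheses concern the training measure, the exact problem and the data.

**Assumption 3.1 (Training measure).** Let $\gamma$ be the law of $\bar m+\sum_jg_jh_j$, with independent standard normal $g_j$ and $\sum_j\|h_j\|^2<\infty$. There are continuous affine functionals $u_j$ on $\mathcal M$ with $u_j(\bar m+\sum_ig_ih_i)=g_j$. The probability measure $\mu$ is absolutely continuous with respect to $\gamma$.

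**Remark 3.2.** The Karhunen–Loève directions are one admissible choice of $h_j$. Absolute continuity allows conditioning on physical constraints. We write $u^n=(u_1,\dots,u_n)$.

**Assumption 3.3 (Forward problem).** The Borel map $F$ is defined $\mu$-almost everywhere and on a bounded Borel set $\mathcal K$. There are operators $DF(m)\in\mathcal L(\mathcal M,\mathcal Y)$ and constants $L\ge1$ and $b,\kappa>0$ with
$$
2b\kappa>1
$$
such that $F$ is $L$-Lipschitz on $\mathcal K$ and, for all $m,m'\in\mathcal K$ and $n\ge1$,
$$
\|F(m')-F(m)-DF(m)(m'-m)\|\le L\|F(m')-F(m)\|^{1+\kappa}, \tag{3}
$$
$$
\sum_{j>n}\|DF(m)h_j\|^2\le L^2n^{-2b}. \tag{4}
$$

**Remark 3.4.** Condition (3) strengthens the tangential cone condition of Hanke et al. (1995), by requiring the cone constant to decay with the residual. Suppose that $\omega(t)\le ct^\vartheta$. Then (3) holds with $\kappa=\vartheta$ if the cone constant is $O(\|m'-m\|)$, which is the form usually verified. It holds with $\kappa=2\vartheta-1$ if the remainder is merely $O(\|m'-m\|^2)$ and $\vartheta>1/2$.

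Condition (4) holds whenever $DF$ is bounded on $\mathcal K$ and $\|h_j\|\le cj^{-b-1/2}$. Smoothing by $DF$ increases $b$. Thus $2b\kappa>1$ is a smoothness requirement on the training fields. No second derivative of $F$ is assumed.

**Assumption 3.5 (Truth, data and initial guess).** The triple $(m^\dagger,y^\delta,m_0)$ is independent of the random numbers used by the method, and $m^\dagger\sim\mu$. Whenever $m^\dagger\in\mathcal K$,
$$
\|y^\delta-F(m^\dagger)\|\le\delta,\qquad\|m_0-m^\dagger\|\le\rho .
$$

**Remark 3.6.** The noise and the initial guess may depend on the truth in any way. The radius $\rho$ is measured in $\mathcal M$ and will not depend on $\delta$ or $G$. Corollary 4.2 removes the need for an initial guess. Almost surely, $m^\dagger-\bar m$ lies outside the Cameron–Martin space of $\gamma$.

### 3.2 The iteration

A *Gaussian of order $n$* is the law $\pi=\pi(a,\Sigma)$ of $\bar m+\sum_jg_jh_j$ when $(g_1,\dots,g_n)\sim\mathcal N(a,\Sigma)$, with $0\prec\Sigma\preceq I$, and the other coefficients remain independent and standard normal. It is then also of every higher order. We write $m_\pi$ for its mean and $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm.

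An *affine map of order $n$* has the form $\ell=\ell^0+Au^n$, with $\ell^0\in\mathcal Y$ and $A\in\mathcal L(\mathbb R^n,\mathcal Y)$. Suppose that $m\sim\pi(a,\Sigma)$ and $z=Au^n(m)+t\xi$, where $\xi$ is an independent standard normal vector in $\operatorname{ran}A$. The law of $m$ given $z$ is then $\pi(a',\Sigma')$, where
$$
\Sigma'=(\Sigma^{-1}+t^{-2}A^*A)^{-1},\qquad a'=a+t^{-2}\Sigma'A^*(z-Aa). \tag{5}
$$

Set
$$
q=\frac{2b}{2b+1},\qquad\alpha=\frac{(1+\kappa)q-1}{5+3\kappa}.
$$
Since $2b\kappa>1$, we have $0<\alpha<1/3$. Moreover,
$$
(1+\kappa)(q-3\alpha)=1+2\alpha. \tag{6}
$$
The method has parameters $r_1\in(0,1)$, $n_0\in\mathbb N$ and $t_0>0$. For a stopping level $\Delta\in(0,r_1]$, put
$$
r_{k+1}=\max\{r_k^{1+\alpha},\Delta\},\qquad t_k=r_k^{1-2\alpha},\qquad n_k=\max\{n_0,\lceil(20L/r_k)^{1/b}\rceil\}
$$
for $k\ge1$. The stopping index $K$ is the first $k$ with $r_k=\Delta$.

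Draw $\xi_0\sim\mathcal N(0,I_{n_0})$ and start from
$$
z_0=u^{n_0}(m_0)+t_0\xi_0,\qquad\pi_1=\pi\Bigl(\frac{z_0}{1+t_0^2},\frac{t_0^2}{1+t_0^2}I\Bigr). \tag{7}
$$
Round $k=1,\dots,K$ proceeds as follows, with $c_1$ the absolute constant of Lemma 3.7.

1. **Fit.** Draw $c_1n_k$ independent points $x_i\sim\pi_k$. Choose $\ell_k=\ell_k^0+A_ku^{n_k}$ to minimise $\sum_i\|G(x_i)-\ell(x_i)\|$ among affine maps of order $n_k$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{ran}A_k$.

2. **Update, if $k<K$.** Draw a standard normal $\xi_k$ in $\operatorname{ran}A_k$. Obtain $\pi_{k+1}$ from (5) with $A=A_k$, $t=t_k$ and
$$
z_k=\Pi_k(y^\delta-\ell_k^0)+t_k\xi_k. \tag{8}
$$

3. **Decode, if $k=K$.** With $\pi=\pi_K$, $\ell=\ell_K$, $A=A_K$ and $n=n_K$, choose a linear map $R:\operatorname{ran}A\to\operatorname{span}\{h_1,\dots,h_n\}$ that minimises
$$
J(R)=\int\|m-m_\pi-R(\ell(m)-\ell(m_\pi))\|^2\,d\pi(m)+\Delta^2\|R\|^2, \tag{9}
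$$
where $\|R\|$ is the operator norm. Return $\widehat m=m_\pi+R\,\Pi_K(y^\delta-\ell(m_\pi))$.

The fit can be sought with values in the span of the $G(x_i)$. Both minimisations are therefore convex problems of size polynomial in $n_k$. We take them to be solved exactly, with measurably chosen minimisers. The method evaluates neither $F$ nor a derivative of $G$, and it does not use $\omega$.

### 3.3 Linearisation error and stable decoding

The first lemma is a vector-valued form of the known robustness of $\ell^1$ regression with Gaussian design (Candès and Tao, 2005; Dwork et al., 2007).

**Lemma 3.7 (Robust affine fit).** *There is an absolute integer $c_1$ with the following property. Let $\pi$ and $\ell^*$ be of order $n$, with $\pi(\|G-\ell^*\|>r)\le1/80$. With probability at least $1-e^{-n}$, the fit $\ell$ from $c_1n$ samples satisfies $\|\ell-\ell^*\|_\pi\le16r$.*

*Proof.* See Appendix A. $\square$

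**Lemma 3.8 (One round).** *Let $0<r\le t\le1$, and let $\pi=\pi(a,\Sigma)$ be of order $n\ge(20L/r)^{1/b}$. Let $S\subset\mathcal K$ be a Borel set with $\pi(S)\ge0.99$ and*
$$
\sup_S\|G-F\|\le r,\qquad L\,(\operatorname{diam}F(S))^{1+\kappa}\le r. \tag{10}
$$
*With probability at least $1-e^{-n}$, the fit $\ell=\ell^0+Au^n$ and the covariance $\Sigma'$ in (5) satisfy*
$$
\|(F-\ell)\mathbf 1_S\|_\pi\le50r,\qquad\operatorname{tr}(A\Sigma'A^*)\le c_2t^{2q}, \tag{11}
$$
*where $c_2=2+(48+L)^2$.*

*Proof.* Fix $m_*\in S$ and let $\tau(m)=F(m_*)+DF(m_*)(m-m_*)$. By (3) and (10), $\|F-\tau\|\le r$ on $S$. For $\pi$-almost every $m$,
$$
\tau(m)=\ell^*(m)+\sum_{j>n}u_j(m)\,DF(m_*)h_j ,
$$
where $\ell^*$ is affine of order $n$ and its linear part $A_*$ has columns $DF(m_*)h_j$. By (4), $\|\tau-\ell^*\|_\pi\le r/20$. Chebyshev's inequality shows that $\|G-\ell^*\|\le3r$ outside a set of measure at most $1/100+1/400=1/80$.

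Lemma 3.7 gives $\|\ell-\ell^*\|_\pi\le48r$ with the stated probability. The first bound follows, since $1+1/20+48\le50$.

For the second, let $s_1\ge s_2\ge\dots$ be the singular values of $B=A\Sigma^{1/2}$. For every $i\ge1$,
$$
\operatorname{tr}(A\Sigma'A^*)=\sum_j\frac{s_j^2t^2}{s_j^2+t^2}\le it^2+\sum_{j>i}s_j^2 .
$$
Let $P_i$ retain the first $\min\{i,n\}$ coordinates. The operator $A_*P_i\Sigma^{1/2}$ has rank at most $i$. The Eckart–Young theorem and $\Sigma\preceq I$ therefore give
$$
\Bigl(\sum_{j>i}s_j^2\Bigr)^{1/2}\le\|(A-A_*)\Sigma^{1/2}\|_{\rm HS}+\|A_*(I-P_i)\|_{\rm HS}\le48r+Li^{-b}.
$$
Choose $i=\lceil t^{-2/(2b+1)}\rceil$. Then $it^2\le2t^{2q}$, $i^{-b}\le t^q$ and $r\le t^q$, which proves the claim. $\square$

The fitted map need not inherit the stability of $F$ in every direction. The penalty in (9) compensates for this. Its analysis uses a duality between worst-case and Gaussian estimation, in the spirit of Donoho (1994) and Juditsky and Nemirovski (2018). We also use that every Gaussian vector $X$ in a Hilbert space, centred or not, satisfies
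$$
\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2. \tag{12}
$$
This follows from the scalar case by applying the Cauchy–Schwarz inequality to pairs of coordinates.

**Lemma 3.9 (Stable decoding).** *Let $\pi$ and $\ell$ be of order $n$. Suppose that $S\subset\mathcal K$ satisfies $\pi(S)\ge0.99$ and $\|(F-\ell)\mathbf 1_S\|_\pi\le50\Delta$. Then $\min_RJ(R)\le\omega(1010\Delta)^2$.*

*Proof.* We have $\Delta^2\|R\|^2=\max_M\operatorname{tr}(RMR^*)$, where $M$ ranges over the positive semidefinite operators on $\operatorname{ran}A$ with trace at most $\Delta^2$. This set is compact and convex. The resulting objective is continuous, convex in $R$ and affine in $M$. By the minimax theorem, it suffices to bound the minimum over $R$ for each fixed $M$.

Draw $m\sim\pi$ and $\zeta\sim\mathcal N(0,M)$ independently, and put $v=\ell(m)-\ell(m_\pi)+\zeta$. The objective equals $\mathbb E\|m-m_\pi-Rv\|^2$. The conditional mean $\mathbb E[m\mid v]$ has the form $m_\pi+Rv$ with $R$ admissible, since the coordinates beyond $n$ are independent of $v$. The minimum is therefore $\frac12\mathbb E\|m-m'\|^2$, where $(m',\zeta')$ is a conditionally independent copy of $(m,\zeta)$ given $v$.

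Both $m$ and $m'$ have law $\pi$. Each lies in $S\cap\{\|F-\ell\|\le500\Delta\}$ with probability at least $0.98$. Moreover, $\ell(m)-\ell(m')=\zeta'-\zeta$ and $\mathbb E\|\zeta'-\zeta\|^2\le2\Delta^2$. Hence $\|\ell(m)-\ell(m')\|\le10\Delta$ with probability at least $0.98$. By (2),
$$
\mathbb P\bigl(\|m-m'\|\le\omega(1010\Delta)\bigr)\ge0.94 .
$$
The vector $m-m'$ is Gaussian, so (12) and the Paley–Zygmund inequality give
$$
\mathbb P\bigl(\|m-m'\|^2\ge\tfrac12\mathbb E\|m-m'\|^2\bigr)\ge1/12>0.06 .
$$
The two events intersect, and thus $\frac12\mathbb E\|m-m'\|^2\le\omega(1010\Delta)^2$. $\square$

### 3.4 Regularisation at the level of the test error

**Theorem 3.10 (The test error acts as data noise).** *Let Assumptions 3.1 and 3.3 hold, and let $0<\beta<1$. There are $r_1,n_0,t_0$ and $\rho>0$, depending only on $\beta,L,b,\kappa$ and the objects in Assumption 3.1, with the following property.*

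*Let $G$ be any Borel map, let Assumption 3.5 hold, and let $\varepsilon\ge0$ satisfy $0<\Delta:=\delta+\varepsilon\le r_1$. Put*
$$
p=1-\mu\{m\in\mathcal K:\|G(m)-F(m)\|\le\varepsilon\}.
$$
*Then, with probability at least $1-\beta-100p$,*
$$
\|\widehat m-m^\dagger\|\le75\,\beta^{-1/2}\,\omega(1010\Delta). \tag{13}
$$
*As $\Delta\to0$, the method uses $O(\log\log(1/\Delta))$ rounds and $O(\Delta^{-1/b})$ evaluations of $G$.*

*Proof.* We analyse an ideal experiment in which every Kalman update is exact, and then couple the actual run to it.

**Step 1: the ideal experiment.** Draw $m'\sim\mu$, set $z_0=u^{n_0}(m')+t_0\xi_0$, and form $\pi_1$ from $z_0$ as in (7). Given $z_0$, draw $\widetilde m\sim\pi_1$. Run the rounds with the same surrogate $G$, but replace (8) by
$$
z_k=A_ku^{n_k}(\widetilde m)+t_k\xi_k .
$$
Let $\mathcal A_k$ be generated by $z_0$ and by the samples and observations of the rounds before $k$. Given $\mathcal A_k$, the samples of round $k$ are independent of $\widetilde m$. Induction with (5) therefore shows that
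$$
\operatorname{Law}(\widetilde m\mid\mathcal A_k)=\operatorname{Law}(\widetilde m\mid\mathcal A_k,\text{ samples of round }k)=\pi_k. \tag{14}
$$

The number $v_0=\bigl(\int\|m-m_{\pi_1}\|^2d\pi_1\bigr)^{1/2}$ is deterministic and satisfies
$$
v_0^2\le t_0^2\sum_j\|h_j\|^2+\sum_{j>n_0}\|h_j\|^2 .
$$
Let $d_0$ be the total variation distance between the laws of $(m',z_0)$ and $(\widetilde m,z_0)$. Write $f=d\mu/d\gamma$. Relative to the law that $(m',z_0)$ would have if $\mu=\gamma$, these two laws have densities $f(m)$ and $\int f\,d\pi_1$. The second is the conditional expectation of the first given $z_0$. For every bounded Lipschitz $f_1$, it follows that
$$
d_0\le\|f-f_1\|_{L^1(\gamma)}+\operatorname{Lip}(f_1)\,v_0 .
$$
Such functions are dense in $L^1(\gamma)$. Hence $v_0\to0$ and $d_0\to0$ as $n_0\to\infty$ and $t_0\to0$.

**Step 2: nested sets on which the surrogate is nearly affine.** Define
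$$
S_1=\{m\in\mathcal K:\ \|G(m)-F(m)\|\le\varepsilon,\ \|m-m_{\pi_1}\|\le v_0^{1/2}\}
$$
and, for $k<K$,
$$
S_{k+1}=\bigl\{m\in S_k:\ \|F(m)-\ell_k(m)\|\le r_k^{1-\alpha},\ \|\ell_k(m)-\ell_k(m_{\pi_{k+1}})\|\le r_k^{q-3\alpha}\bigr\}.
$$
The set $S_k$ is determined by $\mathcal A_k$. By Chebyshev's inequality,
$$
\mathbb P(\widetilde m\notin S_1)\le p+d_0+v_0 .
$$
We require
$$
4^{1+\kappa}Lr_1^\alpha\le1,\qquad L(2Lv_0^{1/2})^{1+\kappa}\le r_1. \tag{15}
$$
Then every $S_k$ satisfies (10) with $r=r_k$. The first condition holds because $\varepsilon\le r_k$. For $k=1$, the second follows from (15) and Lipschitz continuity. For later sets, $\operatorname{diam}F(S_{k+1})\le4r_k^{q-3\alpha}$, and (6) gives
$$
L(\operatorname{diam}F(S_{k+1}))^{1+\kappa}\le4^{1+\kappa}Lr_k^{1+2\alpha}\le r_k^{1+\alpha}\le r_{k+1}.
$$

**Step 3: the sets retain their mass.** Let $\sigma$ be the first $k\le K$ with $\pi_k(S_k)<0.99$, and set $\sigma=\infty$ if there is none. On $\{\sigma>k\}\in\mathcal A_k$, Lemma 3.8 applies to round $k$ with $r=r_k$ and $t=t_k$.

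For $k<K$, apply Chebyshev's inequality to the first bound in (11) under $\pi_k$. Apply it also to the second bound, which is the variance of $\ell_k$ under $\pi_{k+1}$. By (14),
$$
\mathbb P(\sigma>k,\ \widetilde m\in S_k\setminus S_{k+1})\le e^{-n_k}+2500r_k^{2\alpha}+c_2r_k^{6\alpha-4\alpha q}\le c\,r_k^\alpha .
$$
Here $c$ depends only on $L,b,\kappa$, because $n_k\ge r_k^{-1/b}$. Summing over the possible exit times gives
$$
p':=\mathbb P(\widetilde m\notin S_{\min\{\sigma,K\}})\le p+d_0+v_0+c\sum_{k<K}r_k^\alpha .
$$

On $\{\sigma=k\}$, (14) shows that $\widetilde m\notin S_k$ has conditional probability greater than $1/100$. Thus
$$
p'\ge\tfrac1{100}\mathbb P(\sigma\le K)+\mathbb P(\sigma=\infty,\ \widetilde m\notin S_K).
$$
The event $\mathcal E=\{\sigma=\infty,\ \widetilde m\in S_K\}$ therefore has probability at least $1-100p'$. In particular, $p$ is charged only once, whatever the number of rounds.

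**Step 4: the final round.** On $\{\sigma=\infty\}\in\mathcal A_K$, Lemma 3.8 with $r=\Delta$ supplies the hypotheses of Lemma 3.9, except with probability $e^{-n_K}$. With $\pi=\pi_K$, $\ell=\ell_K$ and $R$ the minimiser of (9), put
$$
H(m)=\|m-m_\pi-R(\ell(m)-\ell(m_\pi))\|+\|R\|\bigl(\|F(m)-\ell(m)\|+\Delta\bigr)
$$
for $m\in\mathcal K$. Each term of $J(R)$ is at most $\omega(1010\Delta)^2$. Hence $\|H\mathbf 1_{S_K}\|_\pi\le52\,\omega(1010\Delta)$. By (14) and Chebyshev's inequality,
$$
\mathbb P\bigl(\mathcal E,\ H(\widetilde m)>75\beta^{-1/2}\omega(1010\Delta)\bigr)\le e^{-n_K}+\beta/2 .
$$

**Step 5: coupling with the actual run.** The total variation distance between $\mathcal N(a,t^2I)$ and $\mathcal N(a',t^2I)$ is at most $\|a-a'\|/(2t)$, in every dimension. We construct both runs on one probability space as follows.

- Draw $(m^\dagger,y^\delta,m_0)$ and take $m'=m^\dagger$. Couple the two versions of $z_0$ maximally. On $\{m^\dagger\in\mathcal K\}$ they differ with probability at most $\operatorname{Lip}(u^{n_0})\rho/t_0$.
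- Given the ideal $z_0$, couple $\widetilde m$ maximally with $m'$. Then $\mathbb P(\widetilde m\ne m^\dagger)=d_0$.
- While all observations have agreed, use the same samples in both runs, and couple the two versions of $z_k$ maximally, conditionally on everything drawn so far. After a disagreement, continue independently.

Each run has its prescribed law. While the runs agree, the means of their next observations differ by $\Pi_k(y^\delta-\ell_k(\widetilde m))$. Suppose that
$$
\widetilde m=m^\dagger\in\mathcal K,\qquad\|F(\widetilde m)-\ell_k(\widetilde m)\|\le r_k^{1-\alpha}. \tag{16}
$$
This condition is decided before $z_k$ is drawn. Under it, the means differ by at most $\delta+r_k^{1-\alpha}\le2r_k^{1-\alpha}$. The conditional probability of disagreement is then at most $r_k^{1-\alpha}/t_k=r_k^\alpha$.

On $\mathcal E\cap\{\widetilde m=m^\dagger\}$, condition (16) holds in the ideal run for every $k<K$. Consequently,
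$$
\mathbb P\bigl(\mathcal E\cap\{\widetilde m\ne m^\dagger\text{ or the runs disagree}\}\bigr)\le d_0+\operatorname{Lip}(u^{n_0})\rho/t_0+\sum_{k<K}r_k^\alpha .
$$
If the runs agree and $\widetilde m=m^\dagger\in\mathcal K$, then
$$
m^\dagger-\widehat m=\bigl[m^\dagger-m_\pi-R(\ell(m^\dagger)-\ell(m_\pi))\bigr]-R\,\Pi_K(y^\delta-\ell(m^\dagger)),
$$
and so $\|\widehat m-m^\dagger\|\le H(\widetilde m)$.

**Step 6: parameters and cost.** By Steps 3–5, (13) fails with probability at most
$$
100p+\frac\beta2+c\sum_{k\le K}r_k^\alpha+101(d_0+v_0)+\operatorname{Lip}(u^{n_0})\frac\rho{t_0}.
$$
The sum is at most $r_1^\alpha+\sum_{i\ge0}r_1^{\alpha(1+\alpha)^i}$. This tends to zero with $r_1$, uniformly in $\Delta$. Choose first $r_1$, then $n_0$ and $t_0$, and finally $\rho$, so that (15) holds and each of the last three terms is at most $\beta/6$. None of these choices involves $G$, $\delta$ or $\varepsilon$.

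For $k<K$ we have $r_k=r_1^{(1+\alpha)^{k-1}}>\Delta$, which gives the bound on $K$. These $r_k$ decrease at least geometrically, so $\sum_{k\le K}n_k=O(\Delta^{-1/b})$. $\square$

## 4 Held-out stopping and optimality

### 4.1 A computable stopping level

Only a quantile of the surrogate error enters Theorem 3.10, and quantiles can be estimated without distributional assumptions.

**Corollary 4.1 (Stopping by held-out errors).** *In the setting of Theorem 3.10, draw $M$ test inputs from $\mu$, independently of everything else. Let $\widehat\varepsilon$ be the $j$-th largest of their forward errors, and take $\Delta=\delta+\widehat\varepsilon$. The probability that $0<\Delta\le r_1$ and (13) fails is at most*
$$
\beta+100\Bigl(\mu(\mathcal M\setminus\mathcal K)+\frac j{M+1}\Bigr).
$$

*Proof.* Apply the theorem conditionally on the test inputs. The expectation of $\mu(\|G-F\|>\widehat\varepsilon)$ is the probability that one further draw has error greater than $\widehat\varepsilon$. By exchangeability, this is at most $j/(M+1)$. $\square$

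The required $M$ is independent of the accuracy, the discretisation and the network. If the mean-square error is known instead, take $\varepsilon=10\beta^{-1/2}\|G-F\|_{L^2(\mu)}$. By Chebyshev's inequality, the failure probability is then at most $2\beta+100\mu(\mathcal M\setminus\mathcal K)$.

**Corollary 4.2 (Global initialisation).** *Suppose also that $\mathcal K$ is compact and $F$ is injective on $\mathcal K$. Then $\omega(t)\to0$ as $t\to0$. For all sufficiently small $\delta$, an initial guess satisfying Assumption 3.5 can be read from a finite table of exact pairs $(x,F(x))$ that is independent of $G$, $\delta$ and $\varepsilon$.*

*Proof.* The inverse of $F|_{\mathcal K}$ is uniformly continuous, which gives the first claim. Choose $t>0$ with $\omega(3t)\le\rho$, and tabulate a finite $t$-net of $F(\mathcal K)$ with its preimages. Let $F(m_0)$ be the entry nearest to $y^\delta$. If $m^\dagger\in\mathcal K$ and $\delta\le t$, then $\|F(m_0)-F(m^\dagger)\|\le3t$. $\square$

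### 4.2 Lower bounds

Return to Definition 2.1 and set
$$
\mathcal K=\{m:|u_{[d]}(m)|^2\le\Lambda^2d\text{ for all blocks}\}.
$$
Its measure tends to one as $\Lambda\to\infty$. Let $\mathfrak F$ consist of the maps $m\mapsto VTm+y_0$, with $V$ orthogonal and $y_0\in\mathcal Y$. They satisfy Assumption 3.3 with the given $b$, a common $L$ and any $\kappa>1/(2b)$.

Splitting at the block of size $d$ gives $\omega(t)\le d^{b-s}t+cd^{-s}$. Hence $\omega(t)\le ct^{s/b}$ for $t\le1$. Take $m_0$ to be the truncation of $m^\dagger$ to a fixed, sufficiently large number of blocks. Theorem 3.10 then yields the error $O(\Delta^{s/b})$ with $O(\Delta^{-1/b})$ evaluations.

**Proposition 4.3 (Optimality of rate and cost).** *Consider any randomised method that receives the data, this initial guess and access to $G$.*

*(i) For small $\varepsilon$, there are $F\in\mathfrak F$ and $G$ with $\sup\|G-F\|\le\varepsilon$ such that, with exact data, the error is at least $c\varepsilon^{s/b}$ with probability at least $1/3$. The same bound holds with $G=F$ and data noise of norm at most $\varepsilon$.*

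*(ii) If the method uses at most $N$ values of $G$, with $N$ large, there is $F\in\mathfrak F$ such that the error is at least $cN^{-s}$ with probability at least $1/3$, even with $G=F$ and exact data.*

*Proof.* See Appendix B. $\square$

The surrogate in (i) has the exact derivative. On this class, derivative information therefore cannot improve the order of the reconstruction error at a given forward error. It may still reduce the cost of training or inversion.

## 5 The reaction benchmark

Let $\Omega=(0,1)^2$ and $\mathcal M=\mathcal Y=L^2(\Omega)$. The principal example of Gai et al. (2026) is the map $F(m)=p$ defined by
$$
\mathcal L_mp:=-\nabla^2p+mp=1\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,\qquad0\le m\le200 .
$$
Let $\gamma$ be a Matérn field of smoothness $\nu\ge3/2$ with constant mean in $(0,200)$. Let $\mu$ be $\gamma$ conditioned on $0\le m\le200$. The Cameron–Martin space is $H^{\nu+1}(\Omega)$, and samples belong to $H^s(\Omega)$ for $s<\nu$ (Wendland, 2005; Kanagawa et al., 2018). The compact sets
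$$
\mathcal K_\Lambda=\{m:0\le m\le200,\ \|m\|_{H^{7/5}}\le\Lambda\}
$$
therefore satisfy $\mu(\mathcal K_\Lambda)\to1$ as $\Lambda\to\infty$.

**Proposition 5.1 (Verification of the assumptions).** *For every $\Lambda$, Assumptions 3.1 and 3.3 hold with $\mathcal K=\mathcal K_\Lambda$, $b=7/4$ and $\kappa=3/10$. The modulus $\omega$ has a Hölder bound.*

*Proof.* On the square, $\mathcal L_m:H^2\cap H_0^1\to L^2$ is an isomorphism, uniformly for $0\le m\le200$, and $H^2$ is an algebra. For $m,m'\in\mathcal K_\Lambda$ with states $p,p'$, write $h=m'-m$ and $w=p'-p$. Then
$$
\mathcal L_mw=-hp',\qquad DF(m)h=-\mathcal L_m^{-1}(hp),\qquad w-DF(m)h=-\mathcal L_m^{-1}(hw).
$$
The first identity gives Lipschitz continuity.

*Decay.* By duality, $DF(m)$ is uniformly bounded from $Z=H^2(\Omega)^*$ to $L^2$. The embeddings $H^{5/2}\to L^2$ and $L^2\to Z$ have singular values $O(j^{-5/4})$ and $O(j^{-1})$. Hence the Cameron–Martin space has an orthonormal basis $(h_j)$ that is orthogonal in $Z$ and satisfies $\|h_j\|_Z\le cj^{-9/4}$. This gives (4) with $b=7/4$. The coordinates $u_j(m)=\langle m-\bar m,h_j\rangle_Z/\|h_j\|_Z^2$ are continuous on $L^2$.

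*Cone condition.* Put $\phi=\sin(\pi x)\sin(\pi y)$ and $X=\|h\phi^{1/2}\|$. For $\zeta\in H^2\cap H_0^1$, integrating $\partial_x\partial_y\zeta$ over the rectangle from the nearest corner gives $|\zeta|\le c\phi^{1/2}\|\zeta\|_{H^2}$. By duality,
$$
\|w-DF(m)h\|\le cX\|w\|. \tag{17}
$$
Since $h$ is bounded and $\phi^{-2/3}$ is integrable, Hölder's inequality yields
$$
\|h\|^2=\int(h^2\phi)^{2/5}|h|^{6/5}\phi^{-2/5}\le cX^{4/5}. \tag{18}
$$

It remains to bound $X$. Let $|\cdot|_s=\|(-\nabla^2)^{s/2}\cdot\|$ be the scale of the Dirichlet Laplacian. For $0\le s<1/2$, this norm is equivalent to that of $H^s$. Interpolation between $L^2$ and $H^{7/5}$, together with (18), gives
$$
|h|_{2/5}\le c\|h\|^{5/7}\le cX^{2/7}.
$$
Multiplication by $p'$ is bounded on $L^2$ and from $H^2$ to $H^2\cap H_0^1$. By interpolation, $|hp'|_{7/5}\le c\|h\|_{H^{7/5}}\le c$. Also $|hp'|_{-2}=|\mathcal L_mw|_{-2}\le c\|w\|$. Therefore $|hp'|_{-2/5}\le c\|w\|^{9/17}$.

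The maximum principle gives $p'\ge\phi/(2\pi^2+200)$, and so
$$
X^2\le c\langle h,hp'\rangle\le c|h|_{2/5}\,|hp'|_{-2/5}\le cX^{2/7}\|w\|^{9/17}.
$$
Thus $X\le c\|w\|^{21/68}\le c\|w\|^{3/10}$, since $\|w\|$ is bounded. Now (17) gives (3), and (18) gives the Hölder bound on $\omega$. Finally, $2b\kappa=21/20>1$. $\square$

Theorem 3.10 and both corollaries therefore apply to this problem for every architecture, including networks with ReLU activations or max pooling.

## 6 Conclusions

A small test error says little about a surrogate along a Landweber trajectory, even when derivatives are included in the test. With a suitably randomised inversion, the same number acts as a noise level. It determines the stopping index and gives the optimal order of accuracy, without uniform bounds, derivative accuracy or online solves of the exact model.

The result has three limitations. First, the conditions (3) and $2b\kappa>1$ ensure that the artificial noise can hide the linearisation error. We have not shown that they are necessary, and it remains open whether the tangential cone condition alone suffices. Second, continuous mixtures of mutually singular Gaussians, such as the full training family of Gai et al., are not covered. Third, the statement is asymptotic: the constants are not optimised, $r_1$ and $\rho$ may be very small, and the table in Corollary 4.2 may be large. We make no claim about performance at practical accuracies.

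## Appendix A. Proof of Lemma 3.7

Let $N=c_1n$ and $\pi=\pi(a,\Sigma)$. The vectors $g_i=\Sigma^{-1/2}(u^n(x_i)-a)$ are independent and standard normal in $\mathbb R^n$. A scalar affine map of order $n$ has the form $f(x_i)=v^0+\langle v,g_i\rangle$, with $\|f\|_\pi^2=(v^0)^2+|v|^2$. We use standard Gaussian and empirical process estimates (Ledoux and Talagrand, 1991).

**Step 1: comparison of empirical and population norms.** By (12) and Hölder's inequality, $\int|f|\,d\pi\ge\|f\|_\pi/\sqrt3$. Consider
$$
\sup_{\|f\|_\pi\le1}\Bigl|\frac1N\sum_i|f(x_i)|-\int|f|\,d\pi\Bigr| .
$$
Symmetrisation and the contraction principle bound its expectation by $4\sqrt{(n+1)/N}$. It is an $N^{-1/2}$-Lipschitz function of $(g_1,\dots,g_N)$, so it exceeds its expectation by $t$ with probability at most $e^{-Nt^2/2}$. Also, the matrix with rows $g_i$ has norm at most $\sqrt N+\sqrt n+t$, except with probability $e^{-t^2/2}$.

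For large $c_1$, it follows that, except with probability $2e^{-cN}$, the supremum is at most $1/\sqrt3-1/2$ and the matrix norm is at most $1.1\sqrt N$. Then, simultaneously for all $f$,
$$
\frac1N\sum_i|f(x_i)|\ge\frac12\|f\|_\pi,\qquad\Bigl(\frac1N\sum_i|f(x_i)|^2\Bigr)^{1/2}\le|v^0|+1.1|v|\le\frac32\|f\|_\pi. \tag{19}
$$
Both bounds in terms of $\|f\|_\pi$ extend to $\mathcal Y$-valued affine maps. Expand in an orthonormal basis of $\mathcal Y$, use Minkowski's inequality for the first, and sum the squares for the second.

**Step 2: the outliers.** Let $B=\{i:\|G(x_i)-\ell^*(x_i)\|>r\}$. By Hoeffding's inequality, $|B|\le N/64$ except with probability $e^{-cN}$. Enlarge $c_1$ so that the total exceptional probability is at most $e^{-n}$.

Put $D=\ell-\ell^*$. Minimality of $\ell$ and the triangle inequality give
$$
0\ge\sum_{i\notin B}(\|D(x_i)\|-2r)-\sum_{i\in B}\|D(x_i)\|\ge\sum_i\|D(x_i)\|-2\sum_{i\in B}\|D(x_i)\|-2rN .
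$$
By the Cauchy–Schwarz inequality and (19), $N^{-1}\sum_{i\in B}\|D(x_i)\|\le\frac18\cdot\frac32\|D\|_\pi$. Hence $(\frac12-\frac38)\|D\|_\pi\le2r$. $\square$

## Appendix B. Proof of Proposition 4.3

We use the following fact twice. If $X$ is a symmetric random vector and $x$ is fixed, then $\|x+X\|\ge\|X\|$ with probability at least $1/2$, because $\max_\pm\|x\pm X\|\ge\|X\|$. In both parts, the chosen block lies beyond those contained in $m_0$.

**Part (i).** Let $d$ be the smallest block size with $2d^{-b}\le\varepsilon$. Let $v$ be the component of $m^\dagger$ in this block, and let $v'$ be an independent copy. Take $G=T$ and $F(m)=Tm+Tv'$.

The input of the method depends on $(v,v')$ only through $v+v'$. It is therefore independent of the symmetric vector $v-v'$. Since $v=\frac12(v+v')+\frac12(v-v')$, the error is at least $\|v-v'\|/2$ with probability at least $1/2$.

With probability tending to one as $d\to\infty$, we have $\|Tv'\|\le2d^{-b}$ and $\|v-v'\|\ge d^{-s}$. By averaging, there is a fixed $v'$ with $\|Tv'\|\le\varepsilon$ for which the error is at least $d^{-s}/2$ with probability at least $1/3$. Reading $Tv'$ as data noise for the map $T$ proves the second assertion.

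**Part (ii).** Choose a block size $d$ with $2N\le d<4N$. Take $F=G=VT$, where $V$ is Haar distributed on this block and is the identity elsewhere. Give the method all other blocks of $m^\dagger$. The remaining data are equivalent to $w=Vu_{[d]}(m^\dagger)$, which is standard normal and independent of $V$.

Each evaluation reveals $Vx$ for one chosen $x\in\mathbb R^d$. We may assume that exactly $N$ orthonormal vectors are queried. Given $w$, the method's random numbers and the earlier answers, $V$ remains Haar distributed between the orthogonal complements of the queries and of the answers. Each new answer is thus uniform on the unit sphere orthogonal to the earlier ones. Consequently, the span $E$ of the answers is independent of $w$.

After the last query, write
$$
u_{[d]}(m^\dagger)=V^\top P_Ew+V^\top P_{E^\perp}w .
$$
The first term is known to the method, and the second is conditionally symmetric. With probability at least $1/2$, the error is therefore at least $d^{-s-1/2}|P_{E^\perp}w|$.

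The variable $|P_{E^\perp}w|^2$ is chi-squared with $d-N\ge d/2$ degrees of freedom. It exceeds $d/4$ with probability tending to one. Averaging yields a fixed $V$ for which the error is at least $d^{-s}/2\ge cN^{-s}$ with probability at least $1/3$. $\square$
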